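# The Exact Price of Making More Data Harmless for Adversarially Robust Models

Claude

*Autonomous unpublished manuscript*

## Abstract

As the training set grows, an adversarially trained model can lose clean accuracy and fall further behind a standard model. We determine how much robustness an arbitrary learning algorithm must give up to prevent this. For every guarantee on the limiting robust error, we give exact formulas for the smallest possible worst-case growth of the gap and of the clean error. The gap can be kept from growing if and only if the robust accuracy is allowed to fall to the square of its optimum. The clean error can be kept from growing at 4/3 times the optimal robust error, and at no smaller multiple. More generally, one learner can protect every loss that is at most κ times its objective, and at small errors the optimal price is the factor c that solves c ln c − c + 1 = κ. All upper bounds are black-box conversions of arbitrary learners.

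## 1 Introduction

Small perturbations of the input can change the predictions of accurate models (Szegedy et al., 2014). The usual defense is adversarial training (Madry et al., 2018), which tends to cost accuracy on clean inputs (Tsipras et al., 2019). One might hope that more data reduces this cost.

Chen, Min, Zhang and Karbasi (2020) showed that it can do the opposite. They studied the *cross generalization gap*, the difference in clean test loss between a robust and a standard model, and proved that it can grow with the sample size in Gaussian and Bernoulli models. Min, Chen and Karbasi (2021) showed that the clean loss itself can grow. Both papers analyze particular training rules, and the first suggests that new methods may be needed.

In standard classification, a better method does remove such behavior. Every learner can be converted, at no asymptotic cost, into one whose expected error never increases with the sample size (Bousquet et al., 2022). A robust learner, however, optimizes one loss and is also judged by others that conflict with it. We ask what the conversion costs in that situation.

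### 1.1 Our Contributions

Call a learner ψ-robust if, on every distribution, its robust error is asymptotically at most ψ(R\*), where R\* is the optimal robust error.

For the gap, we compute the smallest worst-case growth among all ψ-robust learners (Theorem 1). It is zero exactly when ψ(r) ≥ 1 − (1 − r)² for all r.

For the clean error, we give the corresponding formula (Theorem 3). Any learner can be converted into one whose clean and robust errors both never increase, at 4/3 times its robust error or, alternatively, at an additive 4.51 percentage points. The thresholds are sharp. A learner that always comes within one point of R\* must, on some distribution, lose more than 23 points of clean accuracy by receiving more data.

We then treat many losses at once (Theorem 6). A factor e makes more data harmless at all smaller attack radii simultaneously. At small errors, a factor (1 + o(1))k/ln k makes it harmless for every subpopulation of probability at least 1/k, even if the subpopulations are unknown. This order is necessary already in ordinary binary classification.

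## 2 Related Work

**Robustness, accuracy and sample size.** Tsipras et al. (2019) and Zhang et al. (2019) study the trade-off at the population level, and Raghunathan et al. (2020) study it for linear regression with finite samples. Robustness can require more data (Schmidt et al., 2018), although not in the worst case over VC classes (Hanneke and Shaeiri, 2026). Peng and Yang (2026) show that more data can hurt the robustness of interpolating estimators. Zhang, Peng and Yang (2026) find a minimax trade-off between clean and robust excess risk at a given sample size. Our results compare different sample sizes and cover all learners.

**Monotone learning.** Devroye, Györfi and Lugosi (1996) asked whether a universally consistent rule can have non-increasing error. Pestov (2022) constructed one, and Bousquet et al. (2022) gave a general conversion. These results concern a single loss. We borrow two devices from Bousquet et al.: geometrically growing blocks, and a vanishing amount of deliberate error that absorbs estimation noise.

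**Other relevant work.** Our lower bounds hide structure at a scale that a finite sample cannot see, as in classical no-free-lunch arguments (Devroye et al., 1996). The requirement that a larger feasible set should hurt no party comes from bargaining theory (Kalai, 1977). The logarithmic averaging in Theorem 6 resembles randomized online bidding, where the ratio e also appears (Chrobak et al., 2008). Blum and Shao (2020) study primary and secondary losses in online learning, with regret as the criterion.

## 3 Preliminaries

### 3.1 Notation

Let $B_x(\varepsilon)$ be the closed $\ell_\infty$ ball around $x\in\mathbb R^d$, where $\varepsilon>0$ is fixed. Write $[a]_+=\max(a,0)$. The *rise* of a sequence is
$$\operatorname{rise}(f)=\sup_{n\le N}\,(f_N-f_n).$$
It is zero exactly when the sequence is non-increasing. We write $e_n=Cn^{-1/2}\log^{3/2}(n+1)$ for a sufficiently large universal constant $C$.

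### 3.2 Problem Setup

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn i.i.d. from $\mathcal D$. A classifier is a Borel map $h:\mathbb R^d\to\{+1,-1,\bot\}$, and the abstention $\bot$ counts as an error. Its clean and robust errors are
$$S(h)=\Pr[h(x)\ne y],\qquad R(h)=\Pr[\exists\,\tilde x\in B_x(\varepsilon):h(\tilde x)\neq y].$$
Their infima are $S^*\le R^*\le 1/2$.

The errors of a mixture of classifiers are the averaged errors, so the adversary sees which classifier was drawn. The *coin* is the even mixture of the two constant classifiers and has $S=R=1/2$. The classifier $\bot$ always abstains and has $S=R=1$.

A learner $A$ is a measurable, possibly randomized, map from samples to classifiers. Its output on $n$ examples is $A_n$, and its learning curves are $S_n=\mathbb E\,S(A_n)$ and $R_n=\mathbb E\,R(A_n)$. For a standard and a robust learner, the cross generalization gap is
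$$g_n=S_n^{\rm rob}-S_n^{\rm std}.$$

A learner is *consistent* if $S_n\to S^*$ for every $\mathcal D$. A *guarantee* is a continuous non-decreasing function $\psi$ on $[0,1/2]$ with $\psi(r)\ge r$, extended as a constant beyond $1/2$. Put $\Delta(r)=\psi(r)-r$. A learner is *$\psi$-robust* if $\limsup_n R_n\le\psi(R^*)$ for every $\mathcal D$.

A *conversion* runs given learners on subsamples, evaluates their outputs on held-out examples, and returns a mixture of these outputs, the coin and $\bot$. It *$\psi$-tracks* $A$ if for each $n$ there is $m\in[n/500,n]$ such that, for every $\mathcal D$,
$$R_n\le \mathbb E\,\psi\big(R(A_m)+e_n\big)+e_n .$$
There are learners whose errors converge to $S^*$ and to $R^*$, respectively, on every distribution (Lemma 7). A conversion that $\psi$-tracks the latter is $\psi$-robust.

## 4 Robust Classification

### 4.1 Cross Generalization Gap

**Theorem 1** (Gap, **proof in Appendix B**). *Let $d\ge1$, let $\psi$ be a guarantee, and define*
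$$G(\psi)=\sup_{0\le r\le 1/2}\left[r-\frac{\Delta(r)}{1-r}\right]_+ .$$

*(a) Every pair of a consistent learner and a $\psi$-robust learner has $\sup_{\mathcal D}\operatorname{rise}(g)\ge G(\psi)$. Distributions whose input is uniform on a cube suffice.*

*(b) Any learners $A^{\rm std}$ and $A^{\rm rob}$ can be converted into a pair with $g_n\ge0$ and $\operatorname{rise}(g)\le G(\psi)$ for every $\mathcal D$. The new robust learner $\psi$-tracks $A^{\rm rob}$. With the same $m$, the new standard learner has $S_n\le \mathbb E\,S(A^{\rm std}_m)+e_n$.*

Thus $G(\psi)$ is exactly the amount by which more data must be able to expand the gap. Setting it to zero gives the following.

**Corollary 2.** *A consistent learner and a $\psi$-robust learner can have a non-increasing gap on all distributions if and only if*
$$1-\psi(r)\le(1-r)^2\quad\text{for all } r\in[0,1/2].$$
*For $\psi(r)=cr$ this means $c\ge2$. For $\psi(r)=r+\alpha$ it means $\alpha\ge1/4$.*

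Chen et al. (2020) list non-negativity and monotone decrease among the properties one would expect of the gap. Both can be restored for all distributions. The price is that where the optimal robust accuracy is 80%, only 64% can be promised.

### 4.2 Clean Error

The gap can grow merely because the standard model improves. It is cheaper to ask only that the robust model does not get worse.

**Theorem 3** (Clean error, **proof in Appendix C**). *Let $d\ge2$, let $\psi$ be a guarantee, and define*
$$H(\psi)=\sup_{0<\rho<r<1/2}\left[\rho-\frac{\rho\,\Delta(\rho)}{r-\rho}-\frac{\Delta(r)}{1-2r}\right]_+ .$$

*(a) Every $\psi$-robust learner has $\sup_{\mathcal D}\operatorname{rise}(S)\ge H(\psi)$.*

*(b) Every learner $A$ has a conversion that $\psi$-tracks $A$ and satisfies $\operatorname{rise}(S)\le H(\psi)$ and $\operatorname{rise}(R)=0$ for every $\mathcal D$. The weight it places on $\bot$ tends to zero.*

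In the formula, $r$ is the best robust error visible at one sample size, and $\rho$ is a better one that appears later. Reaching $\rho$ may cost clean error $\rho$. The second term is what the learner saves by moving only part of the way. The third is the clean error it could afford to hold in reserve beforehand.

**Corollary 4** (**Proof in Appendix C**). *Let $d\ge 2$.*

*(a) For $\psi(r)=cr$, a $\psi$-robust learner with non-increasing clean error exists if and only if $c\ge4/3$.*

*(b) For $\psi(r)=r+\alpha$,*
$$H(\psi)=\sup_{0<q<1}\left[\frac{q^2}{2}-\alpha\,\frac{1+q}{1-q}\right]_+ .$$
*This vanishes if and only if $\alpha\ge(5\sqrt5-11)/4\approx0.04508$.*

For $\alpha=0.01$, the choice $q=0.85$ gives $H(\psi)>0.237$.

The proof of Theorem 3(a) uses singular distributions with points at distance exactly $2\varepsilon$. In high dimension this is unnecessary, unless the learner needs exponentially many examples on a very easy problem.

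**Theorem 5** (Smooth densities, **proof in Appendix C**). *Let $d\ge2$ and $0<\rho<r<1/2$. There is a distribution $\mathcal D$ with smooth class densities on which $\operatorname{sign}(x_1)$ has $S=0$ and $R=R^*=r$, and for which the following holds. If a learner is $\psi$-robust and has $\operatorname{rise}(S)\le h$ on all distributions with smooth class densities, then for every $n$,*
$$h\ \ge\ \rho-\frac{\rho\,\Delta(\rho)}{r-\rho}-\frac{R_n(\mathcal D)-r}{1-2r}-(n+1)^2\,2^{1-d}.$$

### 4.3 Discussion

Our conversions give up some accuracy on purpose, and this is necessary. On the distribution in the proof of Theorem 3(a), one classifier is optimal for both errors and has $S=0$. The proof shows that every $\psi$-robust learner with non-increasing clean error still has $S_n\ge\rho(r-\psi(\rho))/(r-\rho)$ there, for all $n$.

Putting less weight on robustness does not lower the price. For the objective $(1-\lambda)S+\lambda R$, the threshold is $4/3$ for every $\lambda\in(0,1]$ (Appendix C). At $\lambda=0$ it is $1$, by Bousquet et al. (2022).

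## 5 Many Losses

We now consider any hypothesis set with a primary risk $J$, the expectation of a $[0,1]$-valued loss, and write $J^*$ for its infimum. All risks take values in $[0,1]$. As before, two options are available, the coin and $\bot$, on which every risk equals $1/2$ and $1$, respectively.

For $\kappa\ge1$, a risk $L$ is *$\kappa$-dominated* if $L(h)\le\kappa J(h)$ for all $h$. When $J=R$, the error under any attack inside the ball is $1$-dominated. The same error conditioned on a subpopulation of probability at least $1/\kappa$ is $\kappa$-dominated.

Let $c_\kappa\ge e$ be the solution of
$$c\ln c-c+1=\kappa .$$
Then $c_1=e$, and $c_\kappa\sim\kappa/\ln\kappa$ as $\kappa\to\infty$.

**Theorem 6** (Many losses, **proof in Appendix D**).

*(a) Every learner $A$ has a conversion under which, for every $\mathcal D$, every $\kappa$-dominated risk has a non-increasing learning curve. The conversion evaluates only the primary loss. If $J(A_n)\to r$ in probability and $r<1/(2\kappa c_\kappa)$, it has $\lim J_n\le c_\kappa r$. For $\kappa=1$ no restriction on $r$ is needed.*

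*(b) Let $c<c_\kappa$ and $r_0>0$. There is a problem with finitely many $\kappa$-dominated risks, including $J$, in which no learner keeps all their curves non-increasing on all distributions and has $\lim J_n\le cJ^*$ whenever $J^*\le r_0$.*

*(c) Consider ordinary binary classification on $[0,1]$ with $k\ge2$ equally likely groups, where the classifier does not see the group of a test point. Let $J$ be the overall error and let $r_0>0$. If a learner always has non-increasing error on every group, and $\lim J_n\le cJ^*$ whenever $J^*\le r_0$, then*
$$c\ge \frac{k}{8\lceil\log_2k\rceil+2}.$$

Parts (a) and (b) identify the price exactly. Part (c) shows that its order is the same in a problem with no adversary.

## 6 Conclusion

The harm that more data can do to a robust learner is determined by the strength of its robustness guarantee. A factor 4/3 in robust error buys a monotone clean error, a factor 2 buys a monotone gap, and a factor $c_\kappa$ buys monotonicity of all $\kappa$-dominated losses. Each constant is optimal.

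These are worst-case statements, and our conversions assume that the robust loss can be evaluated. For the particular family of all smaller $\ell_\infty$ radii, our results place the price between $4/3$ and $e$. Its exact value remains open.

## Appendix A. Common Lemmas

**Lemma 7.** *Some learner has $R_n\to R^*$ for every $\mathcal D$, and some learner is consistent.*

*Proof.* Given $h$, let $C_\pm=\{x:h\equiv\pm1\text{ on }B_x(\varepsilon)\}$. These sets are universally measurable, so compact subsets $K_\pm\subseteq C_\pm$ carry all but an arbitrarily small part of their mass. The sets $K_\pm+B_0(\varepsilon)$ are compact and disjoint. Some finite union of rational open boxes therefore contains one and misses the other.

Hence the countable class of such unions has infimal robust error $R^*$. Minimize the empirical robust error over its first $n$ members and apply Hoeffding's inequality. Taking $\varepsilon=0$ gives the second claim. ∎

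**Imitation.** Random distributions $\mathcal D_M$ *imitate* $\mathcal D$ if, for every $n$, the law $\mathbb E[\mathcal D_M^{\,n}]$ tends to $\mathcal D^n$ in total variation as $M\to\infty$.

The basic example is to *discretize* a uniform variable: draw $M$ independent copies once, and then sample uniformly among them. A sample of size $n$ has its original law unless some copy is picked twice, which has probability at most $n^2/M$.

The $n$-th value $f_n$ of a learning curve is the expectation of a bounded function of $n+1$ examples. So imitation gives $\mathbb E f_n(\mathcal D_M)\to f_n(\mathcal D)$.

**Lemma 8.**

*(a) Suppose $\mathcal D_M$ imitate $\mathcal D$, and almost surely $\operatorname{rise}(f(\mathcal D_M))\le h$ and $\liminf_Nf_N(\mathcal D_M)\ge b_M$. Then $f_n(\mathcal D)+h\ge\limsup_M\mathbb E\,b_M$ for every $n$.*

*(b) Suppose finitely many curves are non-increasing on the families $\mathcal P_0,\mathcal P_1,\dots$, with vector of limits $x(\mathcal D)$. Suppose each member of $\mathcal P_j$ is imitated by random members of $\mathcal P_{j+1}$. Let $K_j$ be the closed convex hull of $x(\mathcal P_j)$. Then there are $x^j\in K_j$ with $x^0\ge x^1\ge\cdots$ coordinatewise.*

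*Proof.* For (a), take expectations and limits in $f_n(\mathcal D_M)+h\ge b_M$.

For (b), let $\mathcal D\in\mathcal P_j$. By the same argument, any limit point of $\mathbb E\,x(\mathcal D_M)$ is at most $x(\mathcal D)$, and it lies in $K_{j+1}$. The vectors that dominate some point of the compact convex set $K_{j+1}$ form a closed convex set. That set therefore contains $K_j$, and we choose the $x^j$ inductively. ∎

**Epochs.** All conversions share the following structure. Put $\eta_t=10^{-t}$ and $m_t=4t\cdot100^t$. Cut the sample into consecutive blocks of sizes $2m_1,2m_2,\dots$ and discard an incomplete block. In *epoch* $t$ there are $t$ complete blocks. Then $m_t\ge n/500$ and $t\eta_t=O(n^{-1/2}\log^{3/2}n)$.

Each given learner is run on the first half of each block. Its outputs are the *trained candidates*. The second half of block $t$ is used to estimate the errors of all trained candidates so far and of the mixture chosen in epoch $t-1$. These are at most $4t+2$ numbers.

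Call the epoch *good* if all estimates are accurate within $\eta_t$. By Hoeffding's inequality, this fails with probability at most $2(4t+2)e^{-8t}\le\eta_t$. So all epochs from $t$ onward are good with probability at least $1-2\eta_t$. Estimated pairs always satisfy $0\le S\le R\le1$.

**Lemma 9** (Reserve). *Suppose that for all $t'>t\ge t_0$ we have $X_{t'}\le X_t+h+\delta_t$, where $0\le\delta_{t+1}\le\delta_t/8$. If $w_t\in[1/5,1]$, then $Y_t=X_t+20\delta_tw_t$ satisfies $Y_{t'}\le Y_t+h$.*

*Proof.* We have $Y_{t'}-Y_t\le h+\delta_t+\tfrac{20}{8}\delta_t-4\delta_t\le h$. ∎

To *add the reserve* means to output $\bot$ with probability $20\delta_t$ in each epoch $t\ge t_0$, and always before epoch $t_0$. This adds $20\delta_tw_t$ to an expected error $1-w_t$. So Lemma 9 applies whenever that error is at most $4/5$. Below, $t_0$ is a large constant that does not depend on $\mathcal D$.

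## Appendix B. Proof of Theorem 1

Write $G=G(\psi)$ and $\gamma(\rho)=[\rho-G]_+(1-\rho)$. On $[0,1/2]$ the function $\gamma$ is non-decreasing and $1$-Lipschitz, and it is at most $1/4$. The definition of $G$ gives $\rho+\gamma(\rho)\le\psi(\rho)$.

**Lemma 10.** *Take finitely many pairs $0\le S_j\le R_j\le1$, including $(1/2,1/2)$. Let $\beta=\min_j S_j$ and $\rho=\min_j R_j$. Some convex combination $(S,R)$ of these pairs and $(1,1)$ satisfies*
$$\gamma(\rho)\le S-\beta\le\gamma(\rho)+G,\qquad R\le\rho+\gamma(\rho).$$

*Proof.* Let $u$ attain $\beta$, let $v=(S_v,\rho)$ attain $\rho$, and put $w=[\rho-G]_+$. Both $(1-w)v+w(1,1)$ and $(1-w)v+wu$ have $R\le\rho+\gamma(\rho)$.

The first has $S=S_v+w(1-S_v)\ge\beta+\gamma(\rho)$. The second has $S-\beta\le(1-w)\rho\le\gamma(\rho)+G$, since $\rho\le w+G$. Some point of the segment between them satisfies both bounds. ∎

*Proof of Theorem 1(a).* Let $h=\sup_{\mathcal D}\operatorname{rise}(g)$ and fix $r\in[0,1/2]$. Under $\mathcal D$, let $x$ be uniform on $[0,\varepsilon]^d$, and let $y=-1$ with probability $r$, independently of $x$. Then $S^*=R^*=r$. Since $g_n\le R_n^{\rm rob}-r$, we have $\limsup_n g_n(\mathcal D)\le\Delta(r)$.

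Cut the cube into $M$ equal slabs. Give each slab a fixed label, equal to $-1$ with probability $r$, independently. The resulting distributions $\mathcal D_M$ imitate $\mathcal D$ and have $S^*=0$. Let $r_M$ be the mass of the minority label, so $r_M\to r$ in probability.

A classifier that is robustly correct at some point of the cube is constant on the cube. So on $\mathcal D_M$, every classifier has $R=1$ or $R\ge S\ge r_M$. Consequently $R^*=r_M$ and
$$S\ge \frac{r_M(1-R)}{1-r_M}.$$
This inequality is linear, so it passes to expected errors. As the standard learner is consistent,
$$\liminf_N g_N(\mathcal D_M)\ge \frac{r_M(1-\psi(r_M))}{1-r_M}.$$
Lemma 8(a) and the continuity of $\psi$ now give
$$h\ge\frac{r(1-\psi(r))}{1-r}-\Delta(r)=r-\frac{\Delta(r)}{1-r}. \qquad\blacksquare$$

*Proof of Theorem 1(b).* In epoch $t$, apply Lemma 10 to the estimated pairs of the trained candidates and the coin. The standard output is the one with the least estimated clean error. The robust output is the mixture given by the lemma.

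Let $\rho_t^*$ be the least true robust error among the trained candidates and the coin. It is non-increasing in $t$. In a good epoch, the true gap lies in
$$[\gamma(\rho_t^*)-3\eta_t,\ \gamma(\rho_t^*)+G+3\eta_t].$$
Hence the expected gap $X_t$ satisfies
$$\mathbb E\gamma(\rho_t^*)-5\eta_t\le X_t\le\mathbb E\gamma(\rho_t^*)+G+5\eta_t .$$
In particular, $X_{t'}\le X_t+G+10\eta_t$ for $t'>t$.

The robust output has expected clean error at most $3/4+2\eta_t$. Add the reserve to it with $\delta_t=10\eta_t$. From epoch $t_0$ on, the gap is non-negative, has rise at most $G$ by Lemma 9, and is at most $1/4+G+21\delta_t\le1/2+G$. Before epoch $t_0$, let the standard output be the coin, so that the gap is $1/2$. The whole sequence then has rise at most $G$.

In a good epoch, the clean error of the standard output is within $2\eta_t$ of the best among the candidates. Before the reserve, the robust output has $R\le\psi(\rho_t^*+\eta_t)+\eta_t$. Bad epochs and the reserve add $O(\eta_t)$. This gives both tracking bounds with $m=m_t$. ∎

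## Appendix C. Proofs of Theorems 3 and 5

**Lemma 11.** *Let $0<\rho<r<1/2$. Let $a,a',b',b$ be points such that consecutive ones are within distance $\varepsilon$. Give them the following labels and masses.*

| point | $a$ | $a'$ | $b'$ | $b$ |
|---|---|---|---|---|
| label | $+1$ | $+1$ | $-1$ | $-1$ |
| mass | $\frac12-(r-\rho)$ | $r-\rho$ | $\rho$ | $\frac12-\rho$ |

*Then every classifier satisfies*
$$R\ge r+(1-2r)S. \tag{1}$$
*If $b$ is moved to an arbitrary location, every classifier satisfies*
$$R\ge\rho\qquad\text{and}\qquad R+\frac{r-\rho}{\rho}\,S\ge r. \tag{2}$$

*Proof.* Call a point *safe* if the classifier is correct on its whole ball. Oppositely labeled points within distance $2\varepsilon$ cannot both be safe.

For (1), note that if one point of a class is safe, both points of that class are classified correctly. If both classes have a safe point, the safe points are exactly $a$ and $b$, and $(S,R)=(0,r)$. If exactly one class has a safe point, then $S\le1/2\le R$. If neither does, then $R=1$. In each case (1) holds.

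For (2), if $b'$ is safe, then $a$ and $a'$ are not, so $R\ge1/2$. If $a'$ is safe, then $b'$ is misclassified, so $R\ge S\ge\rho$. If neither is safe, then $R\ge r$. ∎

*Proof of Theorem 3(a).* Use the points $(s+u,\,s-u,\,0,\dots,0)$. The $\ell_\infty$ distance between the points with parameters $(s,u)$ and $(s',u')$ is $|s-s'|+|u-u'|$.

Under $\mathcal D$, draw one of the four types of Lemma 11, with $s=\frac32\varepsilon,\frac12\varepsilon,-\frac12\varepsilon,-\frac32\varepsilon$ respectively. Independently draw $u$ uniformly from $[0,1]$. Inequality (1) holds for each $u$, and hence for $\mathcal D$. The classifier $\operatorname{sign}(x_1+x_2)$ has $(S,R)=(0,r)$. So $R^*=r$ and
$$\limsup_nS_n(\mathcal D)\le\frac{\Delta(r)}{1-2r}.$$

To form $\mathcal D_M$, discretize $u$ using one set of $M$ values for the types $a,a',b'$ and an independent set for the type $b$. These distributions imitate $\mathcal D$ and satisfy (2).

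Almost surely the two sets are disjoint. Every point of type $b$ is then at distance more than $2\varepsilon$ from every positive point. Predicting $-1$ on the balls around the points of type $b$, and $+1$ elsewhere, gives $R=\rho$. So $R^*=\rho$, and (2) yields
$$\liminf_NS_N(\mathcal D_M)\ge\frac{\rho\,(r-\psi(\rho))}{r-\rho}=\rho-\frac{\rho\,\Delta(\rho)}{r-\rho}. \tag{3}$$
Lemma 8(a) finishes the proof. ∎

*Proof of Theorem 5.* Give the four types first coordinates $1.2\varepsilon,\,0.3\varepsilon,\,-0.3\varepsilon,\,-1.2\varepsilon$. The other coordinates form a *cell*, drawn uniformly from $\{0,3\varepsilon\}^{d-1}$. Add independent noise with a smooth density supported in $B_0(\varepsilon/20)$. This defines $\mathcal D$. Inequality (1) holds conditionally on the cell and the noise, and $\operatorname{sign}(x_1)$ has $(S,R)=(0,r)$.

For $\mathcal D'$, choose half of the cells uniformly at random. Draw the cell of type $b$ from this half and the cell of every other type from its complement. Then (2) holds and $R^*=\rho$, so (3) holds for $\mathcal D'$.

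Fix the types of $n+1$ examples and condition on their cells being distinct. In both experiments, the cells then form a uniformly random tuple of distinct cells. In either experiment, a repetition has probability at most $\binom{n+1}{2}2^{2-d}$. Therefore
$$\mathbb E\,S_n(\mathcal D')\le S_n(\mathcal D)+(n+1)^22^{1-d}.$$
Combine this with $S_n(\mathcal D')+h\ge\liminf_NS_N(\mathcal D')$, with (3), and with (1). ∎

We turn to the upper bound. Replacing $\psi$ by $\min(\psi,1/2)$ does not change $H=H(\psi)$. Indeed, the terms with $\psi(r)\ge1/2$ vanish before and after the replacement, and the other terms are unaffected. So assume $\psi\le1/2$.

For $r<1/2$, put $\tau(r)=\Delta(r)/(\frac12-r)\in[0,1]$. For $0\le S\le R\le1$, define
$$\sigma(S,R)=\begin{cases}S+\tau(R)(\tfrac12-S),&R<\tfrac12,\\[2pt] \tfrac12,&R\ge\tfrac12.\end{cases}$$
When $R<1/2$, this is the clean error obtained by mixing in the coin until the robust error reaches $\psi(R)$.

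**Lemma 12.** *Take finitely many pairs $0\le S_j\le R_j\le1$, including $(1/2,1/2)$. Let $\sigma=\min_j\sigma(S_j,R_j)$ and $\rho=\min_jR_j$. Some convex combination $(S,R)$ of them satisfies*
$$\sigma\le S\le\sigma+H,\qquad R\le\psi(\rho).$$

*Proof.* If $\rho=1/2$, use $(1/2,1/2)$. Otherwise let $v=(S_v,\rho)$ attain $\rho$. Mixing $v$ with weight $\tau(\rho)$ of the coin gives $(\sigma(v),\psi(\rho))$, whose first coordinate is at least $\sigma$. By convexity, it remains to find a combination with $R\le\psi(\rho)$ and $S\le\sigma+H$.

If $S_v\le\sigma$, use $v$. Otherwise let $u=(S_u,r)$ attain $\sigma$. Since $\sigma<S_v\le\rho<1/2$, we have $r<1/2$ and $0\le S_u\le\sigma<\rho$. If $r\le\psi(\rho)$, use $u$.

In the remaining case, $0<\rho<r<1/2$. Put $\theta=(r-\psi(\rho))/(r-\rho)\in(0,1]$. The pair $\theta v+(1-\theta)u$ has $R=\psi(\rho)$ and
$$S-\sigma\le\theta(\rho-S_u)-\tau(r)\big(\tfrac12-S_u\big).$$
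The right side is affine in $S_u\in[0,\rho]$. At $S_u=0$ it is the expression in the definition of $H$, and at $S_u=\rho$ it is non-positive. So it is at most $H$. ∎

*Proof of Theorem 3(b).* **The conversion.** In epoch $t$, give each trained candidate the box of pairs $0\le S\le R\le1$ within $2\eta_t$ of its estimate in each coordinate. Its *nominal pair* is a point of the box at which $\sigma(\cdot)$ is within $\eta_t$ of its supremum over the box.

The nominal pair of the coin is $(1/2,1/2)$. That of the previous mixture $q_{t-1}$ is its estimate, where $q_0$ is the coin. Extend nominal pairs linearly. In a good epoch they are accurate within $3\eta_t$.

Apply Lemma 12 to the nominal pairs of the trained candidates and the coin. This gives numbers $\sigma_t\le1/2$ and $\rho_t$, and a mixture $p_t$.

Let $q_t'$ be $q_{t-1}$ mixed with the least weight of the coin that makes its nominal clean error at least $\sigma_t$. Since $R\ge S$, this raises the nominal robust error by no more than it raises the nominal clean error. Let $q_t$ be whichever of $p_t$ and $q_t'$ has the smaller nominal robust error. In a good epoch,
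$$S(q_t)\ge\sigma_t-3\eta_t,\qquad R(q_t)\le\psi(\rho_t)+3\eta_t. \tag{4}$$

**Analysis.** Suppose all epochs from $t$ onward are good, and let $t\le i<j$. A candidate's box in epoch $j$ lies within $3\eta_j\le\eta_i$ of its true pair. It is therefore contained in that candidate's box from epoch $i$. Hence
$$\sigma_j\le\sigma_i+\eta_i. \tag{5}$$

By (4) and (5), the nominal clean error of $q_{j-1}$ in epoch $j$ is at least $\sigma_j-5\eta_{j-1}$. So forming $q_j'$ raises each nominal error by at most $5\eta_{j-1}$. It follows that
$$R(q_j)\le R(q_{j-1})+6\eta_{j-1},\qquad S(q_j')\le S(q_{j-1})+6\eta_{j-1}.$$
Again by (4) and (5),
$$S(p_j)\le\sigma_j+H+3\eta_j\le S(q_t)+H+5\eta_t.$$
Induction on $j$ now gives, for all $t'>t$,
$$S(q_{t'})\le S(q_t)+H+12\eta_t,\qquad R(q_{t'})\le R(q_t)+12\eta_t .$$

Allowing for bad epochs, the same inequalities hold in expectation with $14\eta_t$ in place of $12\eta_t$. By (4), both expected errors are at most $1/2+4\eta_t$. Adding the reserve with $\delta_t=14\eta_t$ gives $\operatorname{rise}(S)\le H$ and $\operatorname{rise}(R)=0$.

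Finally, in a good epoch $\rho_t$ exceeds the robust error of the newest candidate by at most $3\eta_t$. So (4) gives the tracking bound with $m=m_t$. ∎

*Proof of Corollary 4.* For $\psi(r)=cr$, the expression in the definition of $H$ is
$$\rho-(c-1)\left(\frac{\rho^2}{r-\rho}+\frac r{1-2r}\right).$$
We have $\rho^2/(r-\rho)+r\ge3\rho$, with equality at $r=2\rho$. So the expression is never positive if $c\ge4/3$. If $c<4/3$, it is positive for $r=2\rho$ and small $\rho$.

For $\psi(r)=r+\alpha$, put $q=\sqrt{2\rho}$. Since $2(r-\rho)+(1-2r)=1-q^2$, the Cauchy–Schwarz inequality and its equality case give
$$\min_r\left(\frac{\rho}{r-\rho}+\frac1{1-2r}\right)=\frac{(1+q)^2}{1-q^2}=\frac{1+q}{1-q}.$$
This proves the formula. The function $q^2(1-q)/(2(1+q))$ is maximized where $q^2+q=1$. Its value there is $q^5/2=(5\sqrt5-11)/4$. ∎

*Weighted objectives.* Let $J=(1-\lambda)S+\lambda R$ with $\lambda\in(0,1]$. The upper bound applies to $J$ unchanged, because $S\le J\le1$, the coin has $J=1/2$, and $\bot$ has $J=1$.

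For the lower bound, put $r'=\lambda r$ and take $\rho<r'$. Inequality (1) gives $J\ge r'+(1-2r')S$. The three cases in the proof of (2) give $J\ge\lambda/2>r'$, $J\ge S\ge\rho$, and $J\ge r'$. So (1) and (2) hold with $(J,r')$ in place of $(R,r)$, and the same classifiers are optimal. Taking $r'=2\rho$ small rules out every factor below $4/3$.

## Appendix D. Proof of Theorem 6

Write $\mu=\ln c_\kappa\ge1$, so that
$$\mu e^\mu-e^\mu+1=\kappa. \tag{6}$$

*Proof of (a).* **An ideal mixture.** Suppose hypotheses $h_1,\dots,h_t$ come with positive *levels* $z_j\ge J(h_j)$. For $z\ge\min_jz_j$, let $h(z)$ be the first hypothesis whose level is at most $z$. Put
$$\bar z=\frac1{2\kappa},\qquad \rho=\min(\bar z,z_1,\dots,z_t),\qquad b(\rho)=\min\big(\bar z,\ \rho e^{\mu-2\kappa\rho}\big)\ \ge\rho .$$
Give $h(z)$ the weight $dz/(\mu z)$ for $z\in[\rho,b(\rho)]$. Give the coin the remaining weight, which is
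$$w(\rho)=\max\Big(\frac{2\kappa\rho}{\mu},\ 1-\frac1\mu\ln\frac{\bar z}{\rho}\Big)\in[0,1].$$

Let $L$ be $\kappa$-dominated and put $v(z)=L(h(z))\in[0,\kappa z]$. The risk of the mixture is
$$\Lambda(\rho)=\frac{w(\rho)}2+\frac1\mu\int_\rho^{b(\rho)}\frac{v(z)}z\,dz=\frac12-\frac1\mu\int_\rho^{b(\rho)}\Big(\frac12-v(z)\Big)\frac{dz}z\ \le\ \frac12 .$$
We establish three properties.

First, appending hypotheses cannot increase $\Lambda$. It leaves $h(z)$ unchanged wherever $h(z)$ was defined, and it can only lower $\rho$. The function $\Lambda$ is absolutely continuous, and $0\le b'/b\le1/\rho-2\kappa$. So almost everywhere
$$\mu\Lambda'(\rho)=\frac{\frac12-v(\rho)}\rho-\Big(\frac12-v(b)\Big)\frac{b'}b\ \ge\ \Big(\frac1{2\rho}-\kappa\Big)-\frac12\Big(\frac1\rho-2\kappa\Big)=0 .$$

Second, if two valid lists of levels differ by at most $\eta$ in each entry, their values of $\Lambda$ differ by at most $C_\kappa t\eta$. Indeed, $w$ and $b$ are Lipschitz with constants depending only on $\kappa$. The two versions of $h(z)$ differ on a set of length at most $t\eta$, and $v(z)/z\le\kappa$.

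Third, if $\rho e^\mu\le\bar z$, then $w(\rho)=2\kappa\rho/\mu$. Since $J(h(z))\le z$, equation (6) bounds the primary risk of the mixture by
$$\frac{\rho\,(\kappa+e^\mu-1)}{\mu}=c_\kappa\rho .$$

**The conversion.** In epoch $t$, form this mixture from the trained candidates. The level of a candidate is its estimated primary risk plus $\eta_t$. In a good epoch, it lies in $[J(h_j),J(h_j)+2\eta_t]$.

Suppose epochs $t<t'$ are both good. Updating the first $t$ levels changes $\Lambda$ by at most $2C_\kappa t\eta_t$, and appending the later candidates does not increase it. So the expected risk increases by at most $\delta_t=(2C_\kappa+2)t\eta_t$. It is also at most $1/2+\eta_t$. Neither bound depends on $L$, and $\delta_{t+1}\le\delta_t/8$ for $t\ge4$. Adding the reserve therefore makes all the curves non-increasing.

If $J(A_n)\to r$ in probability, then $\rho\le r+o(1)$ in probability, and the third property gives the limit bound. If $\kappa=1$ and $r\ge1/(2e)$, we use $\lim J_n\le1/2\le er$ instead. ∎

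*Proof of (b).* **The problem.** Take integers $K>p$, to be chosen large. Put $q=e^{\mu/p}$ and $\rho_l=\rho_0q^{-l}$, where $\rho_0=\min(r_0,1/(2\kappa))$.

An example is a point $(u_1,\dots,u_K)\in[0,1]^K$. Besides the coin and $\bot$, the hypotheses are the pairs $(l,T)$ with $1\le l\le K$ and $T\subset[0,1]$ finite. There are $K$ secondary losses.

- If $u_l\notin T$, all losses of $(l,T)$ equal $1/2$.
- If $u_l\in T$, its primary loss is $\rho_l$ and its $i$-th secondary loss is $\kappa\rho_l\mathbf 1[i\le l]$.

All risks are $\kappa$-dominated. The optimum $J^*$ can be approached by memorizing observed values and choosing $l$ by validation.

Suppose a learner with factor $c$ exists. For $1\le j\le K$, let $\mathcal P_j$ consist of the product distributions in which $u_1,\dots,u_j$ are finitely supported and the other coordinates are uniform. On $\mathcal P_j$ we have $J^*=\rho_j$. Discretizing $u_{j+1}$ shows that Lemma 8(b) applies, and we obtain vectors $x^1\ge x^2\ge\cdots\ge x^K$.

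**Linear constraints.** Each $x^j$ is a mixture of the loss vectors in the second case above for $l\le j$, with weights $\theta_{l,j}$, and of the constant vectors $1/2$ and $1$. Let $f_j$ be the contribution of the constant vectors to each coordinate. Then
$$f_j+\sum_{l\le j}\theta_{l,j}\rho_l\le c\rho_j,\qquad\sum_{l\le j}\theta_{l,j}\ge1-2f_j .$$
Comparing the $i$-th secondary coordinates of $x^j$ and $x^{i-1}$ gives
$$f_j+\kappa\sum_{l=i}^j\theta_{l,j}\rho_l\le f_{i-1}\qquad(2\le i\le j).$$

Put $\alpha_j=f_j/\rho_j\in[0,c]$. For every integer $a\ge0$,
$$q^p\le q^a+\sum_{s=a}^{p-1}q^a\,(q^{p-s}-q^{p-s-1}),$$
where the sum telescopes if $a<p$ and is empty otherwise. Take $a=j-l$, multiply by $\theta_{l,j}$, and sum over $l$. For $j>p$, the three constraints give
$$q^p(1-2c\rho_j)\le c-\alpha_j+\frac1\kappa\sum_{s=0}^{p-1}(q^{p-s}-q^{p-s-1})\big(q^{s+1}\alpha_{j-s-1}-\alpha_j\big).$$

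Now average over $p<j\le K$, and let $\bar\alpha\in[0,c]$ be the average of the $\alpha_j$. Shifting the index by at most $p$ changes this average by at most $pc/(K-p)$. Also, $\sum_j\rho_j$ is bounded. So for fixed $p$, as $K\to\infty$,
$$e^\mu\le c+\bar\alpha\left(\frac{p(q-1)e^\mu-e^\mu+1}{\kappa}-1\right)+o(1).$$
As $p\to\infty$, we have $p(q-1)\to\mu$, so the bracket tends to zero by (6). Choosing first $p$ and then $K$ large contradicts $c<e^\mu$. ∎

*Proof of (c).* Number the groups $0,\dots,k-1$. Put $p=\lceil\log_2k\rceil$ and $\rho_0=\min(r_0,1/2)$. For $0\le i\le p$, a fraction $\rho_i=2^{-i}\rho_0$ of group $i$ is *special*. All other examples form the *bulk*, whose inputs have the same law in every group. Every label is $+1$, except that the special part of group $0$ has label $-1$.

In $\mathcal P_0$, all inputs are uniform on $[0,1]$. For $1\le j\le p$, the family $\mathcal P_j$ has finitely supported inputs on the bulk and on the special parts of groups $1,\dots,j-1$. The remaining special parts stay uniform. Each family arises from the previous one by discretization, so Lemma 8(b) gives vectors of group errors $x^0\ge\cdots\ge x^p$.

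On $\mathcal P_j$ we have $kJ^*\le2\rho_j$. For $j=0$, predict $+1$ everywhere. For $j\ge1$, predict $+1$ on the atoms and $-1$ elsewhere.

For a classifier, let $a$ be its error on the bulk, and let $\theta$ be the Lebesgue measure of the set where it does not predict $+1$. On $\mathcal P_j$:

- the overall error is at least $a/2$;
- group $0$ has error at least $\rho_0(1-\theta)$;
- group $i$, for $\max(j,1)\le i\le p$, has error $\rho_i\theta+(1-\rho_i)a$;
- if $j=0$, then $\theta=a$.

These relations are linear, so they pass to mixtures and limits. Hence each $x^j$ satisfies them for some $a_j,\theta_j\in[0,1]$. The guarantee gives $a_j\le4c\rho_j/k$.

Compare the errors of group $j$ in $x^j$ and $x^{j-1}$. This gives $\rho_1\theta_1\le a_0$, and $\rho_j\theta_j\le\rho_j\theta_{j-1}+a_{j-1}$ for $j\ge2$. Since $a_{j-1}/\rho_j\le8c/k$, we get $\theta_p\le8cp/k$.

Finally, the error of group $0$ is at most $k$ times the overall error. Thus
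$$\rho_0(1-\theta_p)\le2c\rho_p\le\frac{2c\rho_0}{k}.$$
Together these bounds give $1\le(8p+2)c/k$. ∎
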